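# Unobserved Budgets in the Non-monotonic Bandits with Knapsacks Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Kleinberg [9] extended bandits with knapsacks to resources that can be replenished. They obtained constant regret for known outcome distributions and logarithmic regret for unknown ones, using algorithms that read every budget in every round. We ask what is possible when budgets and drifts are *never observed*, and the only resource feedback is one bit saying that some resource has run out. For nondegenerate instances with known distributions and noisy drifts, the optimal regret is $O(1)$, $\Theta(\log\log T)$ or $\Theta(\sqrt T)$, apart from a boundary case, and small linear programs decide which. For unit drifts we determine the second rate *up to an additive constant*. The policy that attains it runs out of each binding resource on purpose, about $\log_2\log T$ times. For one resource we also settle the boundary case, where the rate is $\Theta((T\log T)^{1/4})$. For unknown distributions and initial budget $B$, the optimal regret on well-separated instances is $\Theta(B+\log T)$.

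## 1 Introduction

In bandits with knapsacks (BwK) [1], each pull of an arm earns a reward and consumes resources, and the process stops when a resource is exhausted. Kumar and Kleinberg [9] let a pull move each budget in either direction. In their model, exhausting a resource only forces the decision-maker to idle until it is replenished. Their policy compares every budget with a threshold in every round, so it needs an exact meter on each resource. Such meters are often missing. Unrecorded spoilage makes inventory counts wrong, and a simple energy-harvesting device may learn about its battery only when it shuts down.

Does the decision-maker need to see the budgets at all? Suppose it learns only whether it is being forced to idle. In BwK this signal is useless, because it arrives when the process ends. In the non-monotonic model a stockout can be survived, so it can serve as a measurement.

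**Contributions.** We study the model of [9] under this *stockout feedback*. The feedback does not say which resource ran out.

Our main result (Theorem 3.2) gives the optimal regret for known distributions. If the optimal arms can renew each binding resource separately and idling is suboptimal, the regret is $\Theta(\log\log T)$. For unit drifts it equals
$$\Big(\sum_{j\text{ binding}}\kappa_j\Big)\log_2\log T+O(1),$$
where $\kappa_j$ is the cost of recovering from one stockout of resource $j$. The other cases give constant or square-root regret, with a fourth rate on the boundary for one resource (Theorem 3.1).

We then give a learning algorithm with regret $O(B+\log T)$ and a matching lower bound (Theorems 4.1 and 4.2). For $B=O(\log T)$, this recovers the logarithmic rate of [9] without observing a single drift. A large initial budget makes learning harder, because it postpones the first stockout.

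**Related Work.** Logarithmic regret for BwK is due to Flajolet and Jaillet [7] and Li, Sun and Ye [12]. We borrow perturbed LP solutions from [7, 9] and the primal-dual regret decomposition from [12]. Later work on replenishment includes best-of-both-worlds guarantees [4] and online linear programming [6]. All of these algorithms observe resource consumption.

Doubly exponential schedules like ours appear in revenue management, where $O(\log\log T)$ LP solves suffice for constant regret [5, 11]. There the inventory can be read for free at any time. Here a reading requires emptying a resource, arrives at a random time, and costs reward. Kleinberg and Leighton [8] found a $\Theta(\log\log T)$ rate for a different one-bit problem, selling to buyers with a common unknown value.

In inventory theory, observing the stock only when it is zero is called the *zero-balance walk*. Bensoussan, Çakanyıldırım and Sethi [3] and Bai, Chen and Stolyar [2] prove that optimal policies exist for discounted and average costs. We know of no earlier regret bounds for BwK with this feedback.

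## 2 Preliminaries

### 2.1 Model

There are $T$ rounds, a set $\mathcal X$ of $k$ arms, and a set $\mathcal J$ of $m$ resources with initial budgets $B_{0,j}=B$. Pulling arm $x_t$ draws an independent outcome $(r_t,d_{t,1},\dots,d_{t,m})\in[0,1]\times[-1,1]^m$ from that arm's distribution. The reward is $r_t$, and $B_{t,j}=B_{t-1,j}+d_{t,j}$. We write $\mu^r,\mu^j\in\mathbb R^{\mathcal X}$ for the mean rewards and the mean drifts of resource $j$. The null arm $x^0$ has zero reward, nonnegative drifts, and mean drifts $\mu_0^j>0$.

Resource $j$ is *low* at time $t$ if $B_{t,j}<1$. If any resource is low at time $t$, then round $t+1$ is *blocked* and $x^0$ must be pulled. Hence budgets are never negative. So far this is the model of [9].

We change only the feedback. A policy knows $T$ and $B$, is told before each round whether it is blocked, and sees its rewards. It observes nothing else.

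### 2.2 Linear Programming Relaxation

With $p$ ranging over distributions on $\mathcal X$, let
$$\mathsf{OPT}(\beta)=\max\{p\cdot\mu^r:\ p\cdot\mu^j\ge-\beta\ \ \forall j\in\mathcal J\}.\tag{1}$$
As in [9], the regret of a policy is $R_T=T\cdot\mathsf{OPT}(B/T)-\mathbb E\sum_t r_t$. We write $R_T^*$ for its infimum over policies that know the distributions.

### 2.3 Assumptions

In Section 3 the distributions are fixed, $T\to\infty$, and $B=\beta T+O(1)$ for a fixed $\beta\ge0$. The letters $c,C$ denote positive constants independent of $T$.

**Assumption 1 (nondegeneracy).** LP (1) has a unique solution $p^*$. Its support $X^*$ and its set $J^*$ of binding resources satisfy $|X^*|=|J^*|+1$.

**Assumption 2 (noise).** For every arm in $X^*$ and every $j\in\mathcal J$, we have $\mathbb E\operatorname{Var}(d_j\mid r,(d_i)_{i\ne j})>0$.

Assumption 2 says that no drift can be computed from the rest of the outcome. Section 4 does not use it.

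Arms in $X^*$ are *optimal*, and $N$ denotes the number of pulls of other arms. Let $M=(\mu^j_x)_{j\in J^*,x\in X^*}$, and let $D$ be $M$ with a row of ones appended. Since $p^*$ is a vertex, $D$ is invertible and the dual solution $(\eta,\lambda)$ is unique. Put $\Delta_x=\eta-\mu_x^r-\sum_j\lambda_j\mu_x^j\ge0$ and $\Delta_0=\Delta_{x^0}$. By strict complementarity, $\Delta_x=0$ exactly on $X^*$ and $\lambda_j>0$ exactly on $J^*$. The *cost* of round $t$ is $\Delta_{x_t}$.

**Lemma 2.1.** *Every policy satisfies*
$$R_T\le\mathbb E\sum_t\Delta_{x_t}+\sum_{j\in J^*}\lambda_j\,\mathbb E B_{T,j}.\tag{2}$$
*Equality holds if $(\eta,\lambda)$ is dual optimal at $B/T$. In particular, it holds for $B=\beta T+O(1)$ and large $T$.*

Indeed, the expected reward is $T\eta-\mathbb E\sum_t\Delta_{x_t}-\sum_j\lambda_j(\mathbb EB_{T,j}-B)$, and weak duality gives $T\cdot\mathsf{OPT}(B/T)\le T\eta+B\sum_j\lambda_j$. A nondegenerate optimal basis stays optimal near $\beta$.

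## 3 Policy with Doubly Logarithmic Regret

In this section the distributions are known. We begin with one resource, where the mechanism is easiest to see.

### 3.1 Special Case: One Resource

**Theorem 3.1.** *Let $m=1$ and let Assumptions 1 and 2 hold. If $|X^*|=1$, then $R_T^*=O(1)$. Otherwise let $x^+$ be the optimal arm with the larger mean drift. Then*
$$R_T^*=\begin{cases}O(1)&\text{if }x^+=x^0,\\ \Theta(\log\log T)&\text{if }x^+\ne x^0\text{ has positive mean drift},\\ \Theta((T\log T)^{1/4})&\text{if }x^+\text{ has zero mean drift},\\ \Theta(\sqrt T)&\text{if }x^+\text{ has negative mean drift.}\end{cases}$$

The third case is proved in Appendix B, and the others follow from Theorem 3.2.

The idea is as follows. After $n$ unblocked rounds the budget is uncertain by about $\sqrt n$, and by (2) any leftover budget is regret. The policy therefore arranges to run out when about $\sqrt T$ rounds remain, which removes the uncertainty. If $x^+$ has positive drift, the policy rebuilds the budget at constant cost and repeats with about $T^{1/4},T^{1/8},\dots$ rounds left. If $x^+$ has negative drift, it cannot rebuild cheaply.

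### 3.2 General Case: Multiple Resources

**Definition 3.1 (Renewal rate).** For $j\in J^*$, with $q$ ranging over distributions on $X^*$, let
$$\nu_j=\max\{q\cdot\mu^j:\ q\cdot\mu^i\le0\ \ \forall i\in J^*\setminus\{j\}\}.$$
Let $\nu=\min_{j\in J^*}\nu_j$, with $\nu=\infty$ if $J^*$ is empty.

If $\beta=0$ then $\nu>0$, as $q=p^*+tD^{-1}e_j$ shows for small $t>0$.

**Definition 3.2 (Restart cost).** An instance is *unit* if $B$ is an integer and all drifts lie in $\{-1,0,1\}$. In the *restart problem* for $j$, resource $j$ starts at $0$ and no other resource can block. Let $\kappa_j(h)$ be the infimum of the expected cost of $h$ rounds under stockout feedback, and let $\kappa_j=\lim_{h\to\infty}\kappa_j(h)$.

Our policy, `ProbeBudget`, keeps a *plan* $y\in\mathbb R^{X^*}$ of future pulls. The sum $|y|$ of its entries is the number of rounds left. Given an estimate $\hat M$ of $M$, the policy estimates the binding budgets by $\hat B=-\hat My$, the amount that the plan would consume. Let $\hat D$ be $\hat M$ with a row of ones appended.

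The subroutine $\mathrm{Move}(z)$ sets $p=(y-z)/(|y|-|z|)$ and lasts $|y|-|z|$ rounds. In each round it samples an arm from $p$, or pulls $x^0$ if blocked, and subtracts $p$ from $y$. If $p$ is not a distribution, the policy pulls $x^0$ until the end.

> **Algorithm 1:** `ProbeBudget`
>
> **Input:** $\hat M$; distributions $\bar p$, $q^0$ and $(q^j)_{j\in J^*}$ on $X^*$; error $\varepsilon$; margin $\gamma$; constants $K,n_*$.
>
> Put $\rho=\gamma/4$ and $\mathcal E(n)=2\varepsilon n+3\sqrt n\log n$. Put $n_0=T$, $n_{i+1}=\lceil K\mathcal E(n_i)\rceil$ and $h_i=\lceil\log n_i\rceil$. Let $I$ be the first index with $n_I\le n_*$.
>
> 1. *Stage 0.* Set $y=T\bar p$. Run $\mathrm{Move}(\lfloor\rho T\rfloor q^0)$, then $\mathrm{Move}(n_1q^0)$.
> 2. *Stage $i=1,\dots,I-1$.* Probe each $j\in J^*$ in turn, then run $\mathrm{Move}(n_{i+1}q^0)$. A probe of $j$ has four steps.
>    - *Descend.* Run $\mathrm{Move}(\lfloor\rho|y|\rfloor q^j)$, stopping just before the first blocked round.
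>    - *Reset.* Subtract $(\hat My)_j\hat D^{-1}e_j$ from $y$.
>    - *Restart (optional).* Follow a policy for the restart problem for at most $h_i$ rounds, subtracting $q^0$ from $y$ in each.
>    - *Climb.* Run $\mathrm{Move}(\lfloor\rho|y|\rfloor q^0)$.
> 3. Pull $x^0$ in the remaining rounds.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold.*

1. *If $\nu>0$, and $x^0\in X^*$ or $J^*=\emptyset$, then $R_T^*=O(1)$.*
2. *If $\nu>0$, $x^0\notin X^*$ and $J^*\neq\emptyset$, then $R_T^*=\Theta(\log\log T)$. For unit instances,*
$$R_T^*=\Big(\sum_{j\in J^*}\kappa_j\Big)\log_2\log T+O(1).$$
3. *If $\nu<0$, then $R_T^*=\Theta(\sqrt T)$.*

*The upper bounds in the first two cases are attained by* `ProbeBudget`.

The theorem follows from the next four lemmas. All proofs are in Appendix C.

**Lemma 3.1.** *Consider a unit instance with $x^0\notin X^*$ and $\nu_j>0$.*

1. *We have $\Delta_0\le\kappa_j<\infty$ and $\kappa_j-\kappa_j(h)\le C/\sqrt h$.*
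2. *Fix $\theta>0$. For each $h$, some restart policy of deterministic length $\tau\le h$ has expected cost at most $\kappa_j(h)+1/h$ and satisfies $\mathbb Ee^{-\theta B_{\tau,j}}\le C/\sqrt h$.*
3. *If $x^0$ is the only suboptimal arm, then*
$$\kappa_j=\frac{\Delta_0}{\mu_0^j(1-a_j)},\qquad a_j=\min_{x\in X^*}\frac{\Pr_x[d_j=-1]}{\Pr_x[d_j=1]}.$$

The reason is that a policy which cannot see the budget cannot stay near zero without paying for stockouts.

For example, take $B=0$ and three arms with rewards $0,\frac14,1$ and drifts uniform on $\{0,1\}$, $\{0,1\}$, $\{-1,0\}$. Then $\Delta_0=\frac14$ and $R_T^*=\frac12\log_2\log T+O(1)$.

Call the input of Algorithm 1 *admissible* if $\gamma\in(0,1]$ and the following hold.

- **(P1)** The entries of $\hat M-M$ are at most $\varepsilon$ in absolute value, $\|\hat D^{-1}\|_\infty\le1/\gamma$, and all $\mu_0^j\ge\gamma$.
- **(P2)** All entries of $\bar p,q^0,q^j$ are at least $\gamma$, and $(\hat Mq^j)_j\ge\gamma$. The other entries of $\hat Mq^j$, and all entries of $\hat Mq^0$, are at most $-\gamma$.
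- **(P3)** For $j\in J^*$, $0\le B_{0,j}+T(\hat M\bar p)_j\le\varepsilon T$. For $j\notin J^*$, $B_{0,j}+T\bar p\cdot\mu^j\ge\gamma T$.

We allow $\varepsilon>0$ and unequal initial budgets for use in Section 4.

**Lemma 3.2.** *There are $K,n_*$ and $\varepsilon_0>0$, depending only on $k,m,\gamma$, such that the following hold for admissible input with $\varepsilon\le\varepsilon_0$.*

1. *Without restarts, the right side of (2) is at most $C(1+\Delta_0|J^*|I)$. Here $C$ depends only on $k,m,\gamma$ and a bound on $\lambda$ and $\Delta$.*
2. *In the setting of Lemma 3.1, with its restart policies, the right side of (2) is at most $C+I\sum_j\kappa_j+C\sum_{i<I}h_i^{-1/2}$.*
3. *We have $I\le\log_2T$. If $\varepsilon=0$, then $I\le\log_2\log T+O(1)$ and $\sum_{i<I}h_i^{-1/2}=O(1)$.*

A probe keeps all other budgets far from zero, so the policy knows which resource caused the stockout.

**Lemma 3.3.** *In case 2 of Theorem 3.2, every policy has $R_T\ge\Delta_0|J^*|\log_2\log T-O(1)$. For unit instances, $R_T\ge\sum_j\kappa_j\log_2\log T-O(1)$.*

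We split time into $\log_2\log T-O(1)$ windows. To avoid a large leftover, every binding resource must run out in every window. These stockouts cannot be timed to coincide, so their costs add.

**Lemma 3.4.** *We always have $R_T^*=O(\sqrt T)$. If $\nu<0$, then $R_T^*=\Omega(\sqrt T)$.*

When $\nu_j<0$, a stockout of $j$ with $n$ rounds left causes regret $\Omega(n)$.

## 4 Learning Algorithm with Logarithmic Regret

Now the distributions are unknown. The learner cannot average drifts, but it can measure how often a mixture of arms is blocked. We show that this is enough to run `ProbeBudget`.

### 4.1 Additional Notation and Preliminaries

In this section $p^*,X^*,J^*,D,\lambda,\Delta$ refer to LP (1) at $\beta=0$. Regret is still measured against $\mathsf{OPT}(B/T)$.

**Definition 4.1.** An instance is *$\delta$-regular* if Assumption 1 holds at $\beta=0$, $\|D^{-1}\|_\infty\le1/\delta$, and each of the following is at least $\delta$:
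$$\mu_0^j\ (j\in\mathcal J),\quad p_x^*\ (x\in X^*),\quad\Delta_x\ (x\notin X^*),\quad\lambda_j\ (j\in J^*),\quad p^*\cdot\mu^j\ (j\notin J^*).$$

Every instance satisfying Assumption 1 at $\beta=0$ is $\delta$-regular for some $\delta>0$. The learner is given $\delta$, much as the learner of [9] is given its separation parameter $\gamma^*$.

Let $\mathcal M_\delta$ be the set of mean vectors $\mu$ of $\delta$-regular instances. It is compact, because for each choice of $(X^*,J^*)$ the displayed inequalities and the norm bound are closed conditions that imply Assumption 1. For a distribution $p$ on $\mathcal X$, define
$$g_\mu(p)=\max\Big\{0,\ \max_j\frac{-p\cdot\mu^j}{\mu_0^j}\Big\},\qquad\phi_\mu(p)=\frac{g_\mu(p)}{1+g_\mu(p)}.$$
Thus $\phi_\mu(p)$ is the fraction of idle rounds needed to sustain $p$.

### 4.2 Learning Algorithm and Regret Analysis

> **Algorithm 2:** `ExploreThenProbeBudget`
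>
> **Input:** $\delta$; constants $\varepsilon,\xi,K'$; a finite $\xi$-net $\mathcal P$ of the simplex that contains its vertices.
>
> 1. For each $p\in\mathcal P$, run a batch of $\lceil K'(B+t+\log T)\rceil$ rounds, where $t$ is the time at which the batch starts. Sample from $p$ in every unblocked round. Record the fraction of blocked rounds. If $p$ is a vertex, also record that arm's average reward.
> 2. Choose $\hat\mu\in\mathcal M_\delta$ such that $\phi_{\hat\mu}$ and $\hat\mu^r$ match all records within $\xi$. If there is none, pull $x^0$ until the end. Let $\bar p,\hat M,\hat D$ be the LP solution and matrices of $\hat\mu$.
> 3. Run `ProbeBudget` without restarts on the remaining rounds, with
> $$\gamma=\tfrac{\delta^3}{2},\qquad q^0=\bar p-\tfrac{\delta^2}{2}\sum_j\hat D^{-1}e_j,\qquad q^j=q^0+\delta^2\hat D^{-1}e_j,$$
> where $j$ ranges over the binding resources of $\hat\mu$.

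**Theorem 4.1.** *For suitable constants,* `ExploreThenProbeBudget` *satisfies $R_T\le C(B+\log T)$ on every $\delta$-regular instance, for all $B\ge0$ and $T\ge2$. All constants depend only on $k,m,\delta$.*

The theorem follows from Lemma 3.2 and the next two lemmas. Proofs are in Appendix D.

**Lemma 4.1.** *Let $\xi\le\delta/4$ and let $K'$ be large enough. With probability $1-O(T^{-2})$, every record of a completed batch is within $\xi$ of the corresponding value $\phi_\mu(p)$ or $\mu_x^r$.*

Each batch is long enough that the unknown budgets left by earlier batches hardly affect it.

**Lemma 4.2.** *For every $\varepsilon>0$, all sufficiently small $\xi>0$ have the following property. Suppose $\mu,\hat\mu\in\mathcal M_\delta$ satisfy $\|\mu^r-\hat\mu^r\|_\infty\le2\xi$, and $|\phi_\mu-\phi_{\hat\mu}|\le2\xi$ on a $\xi$-net. Then their LP solutions have the same support and are within $\varepsilon$ in $\ell_1$. After relabelling the resources of $\hat\mu$, they have the same $J^*$, and*
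$$\big|\mu_x^j/\mu_0^j-\hat\mu_x^j/\hat\mu_0^j\big|\le\varepsilon\qquad(j\in J^*,\ x\in X^*).$$

So the learner recovers $M$ up to the order and scale of its rows. `ProbeBudget` needs neither.

Both terms in Theorem 4.1 are necessary.

**Theorem 4.2.** *Let $k=4$, $m=1$, $\delta\le1/4$ and $B\le T/2$. Every algorithm with stockout feedback has regret $\Omega(B+\log T)$ on some $\delta$-regular instance.*

## 5 Conclusion

When the optimal arms can renew the resources, deliberate stockouts replace budget observations at a doubly logarithmic price. With small initial budgets they also suffice for learning with logarithmic regret.

Three questions remain. We have not classified the boundary case $\nu=0$ for several resources. We identify the coefficient of $\log\log T$ only for unit instances. Finally, the constant in Theorem 4.1 comes from a net and a compactness argument, and we do not know whether it can be made polynomial in $k$, $m$ and $1/\delta$.

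## References

[1] A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 2018.

[2] X. Bai, X. Chen and A. Stolyar. Average cost optimality in partially observable lost-sales inventory systems. *Operations Research*, doi:10.1287/opre.2022.2305.

[3] A. Bensoussan, M. Çakanyıldırım and S. Sethi. Partially observed inventory systems: the case of zero-balance walk. *SIAM Journal on Control and Optimization*, 2007.

[4] M. Bernasconi, M. Castiglioni, A. Celli and F. Fusco. Bandits with replenishable knapsacks: the best of both worlds. arXiv:2306.08470.

[5] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 2020.

[6] Y. Chen, Y. Zhou, B. Mo, J. Ying, Y. Ruan and Z. Ye. Online linear programming with replenishment. arXiv:2601.14629.

[7] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.

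[8] R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

[9] R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*, 2022. arXiv:2209.12013.

[10] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] G. Li, Z. Wang and J. Zhang. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

[12] X. Li, C. Sun and Y. Ye. The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. *ICML*, 2021.

## A Probabilistic Tools

A *centred drift* is a drift minus its conditional mean given the past. In upper bounds, sampling an arm counts as part of the round. In lower bounds, the policy's random seed is drawn at time 0, and $\mathcal F_t$ is generated by the seed and the first $t$ outcomes.

We use two standard inequalities.

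- *Azuma–Hoeffding.* A martingale started at 0, with $n$ increments bounded by 2, ever exceeds $z$ with probability at most $e^{-z^2/(8n)}$.
- *Berry–Esseen.* A sum of independent centred variables bounded by 2, with total variance $V$, is within $C/\sqrt V$ of $\mathcal N(0,V)$ in Kolmogorov distance.

**Lemma A.1.** *Suppose resource $j$ starts at $b\ge0$ and the policy samples from a fixed $p$ whenever it is unblocked. Let $0<\alpha\le\mu_0^j$, and let $\pi_t$ be the probability that $j$ is low after $t$ rounds. There are $C,\theta>0$, depending only on $\alpha$, such that:*

1. *if $b+t\,p\cdot\mu^j\ge\alpha t$, then $\pi_t\le Ce^{-\theta t}$;*
2. *if $p\cdot\mu^j\ge\alpha$, then $\pi_t\le Ce^{-\theta(b+t)}$.*

*Proof.* The budget is at least $z=b+t\min\{p\cdot\mu^j,\mu_0^j\}$ plus the sum of the centred drifts. In the two cases, $z\ge\alpha t$ and $z\ge b+\alpha t$ respectively. For $z\ge2$, Azuma–Hoeffding gives $\pi_t\le e^{-z^2/(32t)}\le e^{-\alpha z/32}$. The case $z<2$ is absorbed in $C$. ∎

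For the lower bounds, draw an outcome for every round and arm in advance. Given a resource $j$ and a stopping time $\sigma$, the *$(j,\sigma)$-free run* follows the true run through round $\sigma$. After that, $j$ is ignored when deciding which rounds are blocked. The two runs agree up to and including the first time $t\ge\sigma$ at which $j$ is low.

Let $\mathcal G$ be generated by $\mathcal F_\sigma$ together with the free run's rewards and its drifts of resources other than $j$. The arms of the free run are $\mathcal G$-measurable. Given $\mathcal G$, its drifts of $j$ after time $\sigma$ are therefore independent. Each has the conditional law of $d_j$ given that round's arm and other coordinates.

**Lemma A.2.** *Let $u\ge\sigma$ be a $\mathcal G$-measurable time, $L\ge1$ and $s\ge0$. Given $\mathcal F_\sigma$, the probability that $u\le T$ and all of the following hold is at most $CL/\sqrt{s+1}$:*

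- *$j$ is not low at any time in $[\sigma,u)$;*
- *rounds $\sigma+1,\dots,u$ contain at least $s$ optimal pulls;*
- *$B_{u,j}\le L$.*

*Proof.* On this event the runs agree through time $u$, so the free budget at time $u$ lies in $[0,L]$. Let $V$ be its variance given $\mathcal G$. By Assumption 2, each optimal pull adds to $V$ a term in $[0,1]$ whose mean given the past is at least some $v>0$. By Azuma–Hoeffding, the probability that there are $s$ such pulls and $V<vs/2$ is at most $e^{-cs}$. When $V\ge vs/2>0$, Berry–Esseen bounds the conditional probability of $[0,L]$ by $CL/\sqrt s$. ∎

The same proof applies in the restart problem.

## B Proofs for Section 3.1

For $m=1$ and $|X^*|=2$, $\nu$ is the mean drift of $x^+$. So only the zero-drift case of Theorem 3.1 needs a separate proof. In that case $0<\beta<1$ and $x^0\notin X^*$. We drop the resource index.

**Upper bound.** Put $A=8\sqrt{T\log T}$. For large $T$ there is a distribution $p$ on $X^*$ with $B+Tp\cdot\mu=-A$. Sample from $p$ until the first blocked round, and afterwards pull $x^+$ whenever possible.

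With probability at least $1-2T^{-2}$, all partial sums of centred drifts are within $A/2$ of zero. Then a blocked round occurs, since otherwise $B_T<0$. Since $p\cdot\mu\le-\beta/2$, it occurs with $n=O(A)$ rounds left.

From there we use the second-moment argument of [9, Appendix B]. The quantity $\mathbb EB_t^2$ grows by at most 3 per round, so $\mathbb EB_T\le\sqrt{1+3n}$. Only null pulls have nonzero mean drift, so their expected number is at most $\mathbb EB_T/\mu_0$. By (2), $R_T=O(\sqrt A)$.

**Lower bound.** We may assume $R_T\le T^{1/3}$. Put $A=\lceil a\sqrt{T\log T}\rceil$ for a small constant $a>0$. We first show that, with probability tending to 1, the budget is low at some time $u\le T-A$.

In the free run from time 0, write the budget as $\bar B_t+S_t$, where $\bar B_t$ is its mean given $\mathcal G$. Let $t_0=\lfloor B/2\rfloor$. The two runs agree through time $t_0$. Let $t_1$ be the round of the free run's $\lceil\sqrt T\rceil$-th suboptimal pull, or $T$ if there is none. Let $G\in\mathcal G$ be the event
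$$t_1>t_0,\qquad\operatorname{Var}(S_{t_0}\mid\mathcal G)\ge cT,\qquad\bar B_t\ge\bar B_{t_1}-A\ \text{ for all }t\le t_1.$$

Then $\Pr[G]\to1$. The first condition follows from Markov's inequality and Lemma 2.1, and the second as in Lemma A.2. For the third, optimal arms have nonpositive mean drift, at most $\lceil\sqrt T\rceil=o(A)$ other pulls occur by time $t_1$, and $\bar B_t-\sum_{s\le t}\mu_{x_s}$ is a martingale with bounded increments.

Consider $G'=G\cap\{\bar B_{t_1}\ge-2A\}$. On $G'$, Berry–Esseen gives $\Pr[S_{t_0}\ge5A\mid\mathcal G]\ge2T^{-1/10}$ if $a$ is small. Independently given $\mathcal G$, with probability at least $1/2$ we have $S_t-S_{t_0}\ge-A$ for all $t\ge t_0$. When both happen, the free budget is at least $A$ throughout $[t_0,t_1]$. The true run then agrees with it through $t_1$, so $N\ge\sqrt T$ or $B_T\ge A$. By Lemma 2.1,
$$\Pr[G']\le CT^{1/3+1/10-1/2}\to0.$$
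Also $\max_t|S_t|\le A$ with probability tending to 1. So with probability tending to 1 the free budget falls below $-A$. It is nonnegative at its first low time $u$, hence $u\le T-A$.

Now condition on $\mathcal F_u$ and consider the next $A$ rounds of the true run. Let $N'$ count their suboptimal pulls, and let $W$ be the sum of their centred drifts. Then $0\le B_{u+A}\le1+N'+W$, so $\mathbb EN'\ge\frac12\mathbb E|W|-1$.

If $\mathbb EN'\le A/2$, then $\mathbb EW^2\ge cA$ by Assumption 2, while $\mathbb EW^4\le CA^2$. Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}\ge c\sqrt A$. In either case $\mathbb EN'\ge c\sqrt A-1$, so $R_T=\Omega(\sqrt A)$. ∎

## C Proofs for Section 3.2

### C.1 Proof of Lemma 3.1

We drop the index $j$. The first round is blocked, so $\kappa\ge\Delta_0$. Some optimal arm has positive mean drift. By Lemma A.1(2), pulling it whenever possible from budget $b$ has total expected cost at most $Ce^{-\theta_0b}$ for some $\theta_0>0$. Hence $\kappa<\infty$.

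Take an $h$-round policy with expected cost at most $\kappa(h)+1/h$. It has $\mathbb EN\le C$. Let $\sigma_n$ be the round of its $n$-th suboptimal pull. Each $t\in\{1,\dots,h\}$ can be written as $\sigma_n+s$, where rounds $\sigma_n+1,\dots,t$ contain only optimal pulls and so are unblocked. By Lemma A.2,
$$\sum_{t=1}^h\Pr[B_t\le L]\le\sum_n\Pr[\sigma_n\le h]\sum_{s=0}^h\frac{CL}{\sqrt{s+1}}\le CL\sqrt h.$$
Since $e^{-\theta b}\le\sum_{L\ge1}e^{-\theta(L-1)}\mathbf 1[b\le L]$, we get $\sum_{t=1}^h\mathbb Ee^{-\theta B_t}\le C\sqrt h$. The best choice of $t=\tau$ gives part 2.

Apply part 2 with $\theta=\theta_0$, and switch to the positive-drift arm after round $\tau$. This gives $\kappa\le\kappa(h)+1/h+C/\sqrt h$, which completes part 1.

For part 3, note that $a<1$. Let $\kappa'$ be the claimed value and $V(b)=\kappa'a^b$, with $0^0=1$. Then
$$\Delta_x+\mathbb E_xV(b+d)-V(b)=\begin{cases}\Delta_0(1-a^b),&x=x^0,\\ \kappa'a^{b-1}(1-a)\big(\Pr_x[d=-1]-a\Pr_x[d=1]\big),&x\in X^*,\ b\ge1.\end{cases}$$
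Both expressions are nonnegative, so any $\tau$ rounds have expected cost at least $\kappa'-\mathbb EV(B_\tau)$. Equality holds for the policy that pulls the arm attaining $a$ whenever possible. Thus $\kappa\le\kappa'$. Part 2, with $e^{-\theta}\ge a$ and $h\to\infty$, gives $\kappa\ge\kappa'$. ∎

### C.2 Proof of Lemma 3.2

Put $\omega=(\rho^2/2)^m$ and $\zeta=2/(K\omega)$. We first take $K$ large, so that $\zeta$ is small in terms of $k,m,\gamma$. We then take $\varepsilon_0$ small and $n_*$ large. In particular, $n_{i+1}\le\omega n_i$ for $i<I$, which gives $I\le\log_2T$. We may assume $T>n_*$.

If $\varepsilon=0$, then $\log n_{i+1}\le\frac23\log n_i$ and
$$\log_2\log n_{i+1}=\log_2\log n_i-1+O\Big(\frac{\log\log n_i}{\log n_i}\Big).$$
Since $\log n_i$ decreases geometrically, the error terms and the numbers $h_i^{-1/2}$ have bounded sums. This proves part 3.

Count the first Move of stage 0 as a climb. Say that stage $i$, with $n=n_i$, *fails* as soon as one of the following happens.

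- **(F1)** For some resource, the sum of centred drifts over an interval of the stage exceeds $\sqrt n\log n$ in absolute value.
- **(F2)** After at least $\sqrt n$ rounds of a climb, the probed resource (any resource, in stage 0) is low.

By Azuma–Hoeffding and a union bound, (F1) has probability $O(n^{-2})$. We prove by induction on time that, until the first failure:

- every Move uses a valid distribution;
- during the probe of $j$ only $j$ can be low, and the descent ends because it is low;
- blocked rounds are played only in restarts and in the first $\lceil\sqrt n\rceil$ rounds of climbs.

*Estimation error.* For $j\in J^*$ let $\mathrm{err}_j=B_{t,j}-\hat B_j$. In an unblocked round of a Move, its increment has conditional mean $((M-\hat M)p)_j$, which is at most $\varepsilon$ in absolute value. In the other rounds this mean is at most 3 in absolute value, and a stage has at most $m(\lceil\sqrt n\rceil+h_i)$ such rounds. So within a stage, on an interval with no reset of $j$, $\mathrm{err}_j$ changes by at most $\varepsilon n+2\sqrt n\log n$.

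A reset of $j$ makes $\hat B_j=0$ and hence $\mathrm{err}_j\in[0,1)$. It changes neither $|y|$ nor the other estimates. Initially $|\mathrm{err}_j|\le\varepsilon T$ by (P3).

Therefore $\|\mathrm{err}\|_\infty\le\mathcal E(n_i)\le n_{i+1}/K$ throughout stage 0, and after the probes of any later stage $i$. During those probes,
$$\|\mathrm{err}\|_\infty\le\mathcal E(n_{i-1})+\mathcal E(n_i)\le2n_i/K.$$
Each probe leaves at least a fraction $\rho^2/2$ of $|y|$, so $|y|\ge\omega n_i$ during the probes. In all cases,
$$\|\mathrm{err}\|_\infty\le\zeta|y|.\tag{3}$$
Since $n_*$ is large, we also have $\zeta|y|\ge h_i\ge1$. So a binding resource with $\hat B_j\ge\gamma|y|/2$ is not low.

*The first Move.* Its distribution $p$ is valid because all entries of $\bar p$ are at least $\gamma>\rho$. At its end time $t$, (P1)–(P3) give
$$B_{0,j}+t\,p\cdot\mu^j\ge\begin{cases}\gamma\lfloor\rho T\rfloor-\varepsilon T\ge\gamma\rho T/2,&j\in J^*,\\ \gamma T-\rho T=3\rho T,&j\notin J^*.\end{cases}$$
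By linearity, Lemma A.1(1) applies throughout this Move with $\alpha=\gamma\rho/2$. So the Move has expected cost $O(1)$, and (F2) has probability $O(T^{-2})$. Without failure, each non-binding resource ends the Move with budget at least $2\rho T$. At most $\rho T$ rounds remain, so it is never low again.

*The last Move of a stage.* Here $p=q^0$ and $y=|y|q^0$. So every entry of $\hat B$ is at least $\gamma|y|$, and no round is blocked.

*The probe of $j$.* During the descent, $y/|y|$ is a convex combination of $q^0$ and $q^j$. Thus all entries of $y$, and all $\hat B_{j'}$ with $j'\ne j$, are at least $\gamma|y|$. A completed descent would have $\hat B_j\le-\gamma|y|$, and hence $B_{t,j}<0$ by (3). That is impossible, so the descent stops because $j$ is low.

At that time $|\hat B_j|\le2\zeta|y|$. The reset and restart therefore change each entry of $y$ by at most $3\zeta|y|/\gamma$. Since $\zeta$ is small, all entries of $y$ and all $\hat B_{j'}$ with $j'\neq j$ remain at least $\gamma|y|/2$. Hence the climb is valid, and by convexity these bounds persist during it.

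The climb starts with $|\hat B_j|\le2h_i$, so its distribution satisfies
$$p\cdot\mu^j\ge\frac{\gamma\lfloor\rho|y|\rfloor-2h_i}{|y|}-\varepsilon\ge\frac{\gamma\rho}2.$$
By Lemma A.1(2), (F2) has probability $O(n^{-2})$. The same lemma bounds the expected cost of the climb before failure by $C\Delta_0e^{-\theta b}$, where $b$ is the budget of $j$ at its start. This completes the induction.

*Accounting.* A stage reached without failure starts with binding budgets $O(n_i)$ and $n_i$ rounds left. A failure in it thus adds $O(n_i)$ to the cost and the leftover. The expected total from failures is $\sum_iO(1/n_i)=O(1)$. Without failure, the last $n_I$ rounds and the leftover contribute $O(1)$.

Before failure, a probe without restart has expected cost at most $C\Delta_0$. This proves part 1.

For part 2, use the policies of Lemma 3.1(2) with $h=h_i$ and the $\theta$ above. A restart begins at budget exactly 0, and until failure it coincides with the restart problem. So the restart and climb together have expected cost at most $\kappa_j+C/\sqrt{h_i}$ before failure. ∎

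### C.3 Proof of Lemma 3.3

Let $\ell_0=T$ and $\ell_{i+1}=\lfloor\sqrt{\ell_i}/\log^2\ell_i\rfloor$, continuing while $\ell_i$ exceeds a large constant $\ell_*$. Window $i$ consists of rounds $T-\ell_i+1,\dots,T-\ell_{i+1}$. By the calculation at the start of Appendix C.2, there are $\log_2\log T-O(1)$ windows.

Fix a window. Write $\ell=\ell_i$, $\ell'=\ell_{i+1}$, $a=T-\ell$, $b=T-\ell'$, and
$$h=\lceil\log\ell\rceil,\qquad H=h^2,\qquad s_1=\lceil\ell^{4/5}\rceil,\qquad s_2=\lceil\ell^{1/5}\rceil.$$
Let $Q$ be the event that the window has at most $H$ suboptimal pulls. Since $x^0\notin X^*$, on $Q$ there are at most $H$ times in $[a,b)$ at which any resource is low.

Call $u\in[a+s,b)$ *$s$-fresh for $j$* if $j$ is low at $u$ but at no time in $[u-s,u)$. For $j\in J^*$, let $u_j$ be the first $s_1$-fresh time for $j$ that is at most $b-h$, or $\infty$ if there is none.

*Step 1: every binding resource runs out.* We claim that
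$$\Pr[Q,\ u_j=\infty]\le C/h^2+\Pr[B_{T,j}\ge\ell'].\tag{4}$$
Suppose $Q$ holds and $j$ is low somewhere in $[a+\lceil\ell/2\rceil,b-h]$. Since $\ell/(2H)>s_1+1$, one of its low times up to that point is $s_1$-fresh.

So on the event in (4), $j$ is never low in this interval, which contains at least $\ell/4$ optimal pulls. By Lemma A.2, the probability that this happens with $B_{b-h,j}\le3\ell'$ is at most $C\ell'/\sqrt\ell\le C/h^2$. Otherwise $B_{T,j}>3\ell'-(\ell'+h)\ge\ell'$. This proves (4).

*Step 2: stockouts do not coincide.* Let $j\in\mathcal J$, $s\ge2H$ and $1\le s'\le s$. Consider the event that $Q$ holds, some time $u$ is $s$-fresh for $j$, and another resource is low somewhere in $[u-s',u]$. We claim that its probability is at most
$$CH^2s'/\sqrt s.\tag{5}$$

Let $\sigma_0=a$. For $1\le n\le H$, let $\sigma_n$ be one plus the $n$-th time from $a$ on at which $j$ is low. On the event, for some $n$, $u$ is the first low time of $j$ from $\sigma_n$ on, and $u-\sigma_n\ge s$. Rounds $\sigma_n+1,\dots,u$ then contain at least $s/2$ optimal pulls.

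In the $(j,\sigma_n)$-free run, list the first $H$ times from $\sigma_n$ on at which another resource is low. These times are $\mathcal G$-measurable. The runs agree through $u$, so $u$ is one of them plus an integer in $[0,s']$. Apply Lemma A.2 with $L=1$ to each of the $(H+1)H(s'+1)$ candidates. This proves (5).

Use (5) for every resource, with $(s,s')=(s_1,s_2)$ and with $(s,s')=(s_2,h)$. The total probability is at most $C/h^2$. Suppose $Q$ holds, none of these events occurs, and $u_j<\infty$. Then no other resource is low in $[u_j-s_2,u_j]$. None is low in $(u_j,u_j+h)$ either. Indeed, the first such time would be $s_2$-fresh for that resource and within $h$ of the low time $u_j$.

Hence the intervals of rounds $u_j+1,\dots,u_j+h$ are disjoint and lie in the window, and only $j$ blocks in the $j$-th interval.

*Step 3: the costs add.* Let $Y_j$ be the cost that rounds $u_j+1,\dots,u_j+h$ would have if only $j$ could block after time $u_j$. Set $Y_j=h\max_x\Delta_x$ if $u_j=\infty$.

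The first of these rounds is blocked, so $Y_j\ge\Delta_0$. In a unit instance, given $\mathcal F_{u_j}$, these rounds form a restart problem. Lemma 3.1 then gives $\mathbb EY_j\ge\kappa_j(h)\ge\kappa_j-C/\sqrt h$.

We always have $\sum_jY_j\le Ch$. If $Q$ fails, the window costs at least $cH\ge\sum_jY_j$. If $Q$ holds, it costs at least $\sum_jY_j$ outside the events bounded in Steps 1 and 2. Markov's inequality now gives
$$\mathbb E[\text{cost of the window}]\ge\sum_{j\in J^*}\mathbb EY_j-\frac Ch-\frac{Ch}{\ell'}\sum_{j\in J^*}\mathbb EB_{T,j}.$$

Sum over the windows. The terms $h^{-1/2}$ and $h^{-1}$ have bounded sums. For large $\ell_*$, the coefficients $Ch/\ell'$ sum to at most $\min_{j\in J^*}\lambda_j$, so the leftover term in (2) absorbs them. Equality in (2) completes the proof. ∎

### C.4 Proof of Lemma 3.4

For the upper bound, sample from a solution of LP (1) at $B/T$ in every unblocked round. The regret is at most $\mathbb EF$, where $F$ counts blocked rounds. Let $W$ be the largest absolute partial sum of centred drifts of any resource, so that $\mathbb EW=O(\sqrt T)$. For each resource, the mean drifts of the unblocked rounds up to any time sum to at least $-B$. If $j$ is low just before the last blocked round, then $1>(F-1)\mu_0^j-W$. Hence $\mathbb EF=O(\sqrt T)$.

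Now let $\nu_j<0$. By LP duality there are weights $w_i\ge0$, for $i\in J^*\setminus\{j\}$, with $\mu_x^j-\sum_iw_i\mu_x^i\le\nu_j$ for all $x\in X^*$. Put $Z_t=B_{t,j}-\sum_iw_iB_{t,i}$. Let $u$ be the first low time of $j$, capped at $T$. Then
$$-1-\sum_iw_i\mathbb EB_{T,i}\le\mathbb E[Z_T-Z_u]\le\nu_j\,\mathbb E[T-u]+C\,\mathbb EN.$$
By Lemma 2.1, $\mathbb E[T-u]\le C(1+R_T)$.

Put $L=\lfloor c\sqrt T\rfloor$ with $c$ small. By Lemma A.2,
$$\Pr[u\ge T-L,\ N\le T/4,\ B_{T-L,j}\le2L]\le1/2.$$
So with probability at least $1/2$, one of $T-u$, $N$ and $B_{T,j}$ exceeds $L$. Each has mean at most $C(1+R_T)$. Hence $R_T=\Omega(\sqrt T)$. ∎

### C.5 Proof of Theorem 3.2

By Lemmas 3.1–3.4, it remains to find an admissible input with $\varepsilon=0$ when $\nu>0$. Take $\hat M=M$, and let $\bar p=p^*+O(1/T)$ solve LP (1) at $B/T$. For a small fixed $t>0$, put
$$q^0=p^*-t\sum_{j\in J^*}D^{-1}e_j,\qquad q^j=(1-t)\tilde q^j+tq^0,$$
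where $\tilde q^j$ attains $\nu_j$. Then (P1)–(P3) hold for a fixed $\gamma>0$ and all large $T$. ∎

## D Proofs for Section 4

### D.1 Proof of Lemma 4.1

Consider a batch for $p$ that starts at time $t$ and has $L$ rounds, of which $F$ are blocked. Put $g=g_\mu(p)$ and $W=4\sqrt{L\log T}$. With probability $1-O(T^{-2})$, all partial sums of centred drifts and centred rewards in the batch are at most $W$ in absolute value.

Budgets start in $[0,B+t]$ and end nonnegative. So for every $j$,
$$0\le B+t+(L-F)\,p\cdot\mu^j+F\mu_0^j+W.$$
This gives $F\ge(L-F)g-(B+t+W)/\delta$.

If $F\ge1$, let $j$ be low just before the last blocked round, and let $s\le L-F$ count the unblocked rounds before it. Then
$$1>s\,p\cdot\mu^j+(F-1)\mu_0^j-W.$$
This gives $F\le(L-F)g+1+(1+W)/\delta$. Dividing both bounds by $(1+g)L$ yields
$$|F/L-\phi_\mu(p)|\le\frac{B+t+W+2}{\delta L}\le\xi$$
for large $K'$.

Since $g\le1/\delta$, we have $1-\phi_\mu(p)\ge\delta/2$, and so $L-F\ge\delta L/4$. For a vertex $p$, the reward estimate therefore has error at most $4W/(\delta L)\le\xi$. A union bound over $\mathcal P$ completes the proof. ∎

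### D.2 Proof of Lemma 4.2

First suppose that $\mu^r=\hat\mu^r$ and $\phi_\mu=\phi_{\hat\mu}$ everywhere. The feasible set of the LP is $\{\phi_\mu=0\}$, so the two LPs have the same unique solution $p^*$.

Since $D$ is invertible, the functions $z_j(p)=-p\cdot\mu^j/\mu_0^j$, for $j\in J^*$, are affine coordinates on the simplex over $X^*$, with origin $p^*$. Near $p^*$ the other constraints are slack, so $g_\mu=\max\{0,\max_jz_j\}$ there. Each $z_j$ is the unique maximum on an open cone with apex $p^*$.

Thus the $z_j$ are exactly the nonzero affine pieces of $g_\mu$ near $p^*$. The same holds for $\hat\mu$, so the two families coincide up to order. Evaluating them at the vertices gives the conclusion with $\varepsilon=0$.

If the lemma failed for some $\varepsilon>0$, there would be counterexamples with $\xi\to0$. By compactness, pass to a subsequence on which both optimal bases are constant and both mean vectors converge. The map $(\mu,p)\mapsto\phi_\mu(p)$ is uniformly continuous, so the limits have equal rewards and equal $\phi$. They therefore satisfy the conclusion with $\varepsilon=0$. For fixed bases, the LP solutions and the ratios $\mu^j_x/\mu^j_0$ are continuous in $\mu$. So late terms of the subsequence are not counterexamples, a contradiction. ∎

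### D.3 Proof of Theorem 4.1

Let $\varepsilon=\min\{\varepsilon_0,\delta/2\}$, with $\varepsilon_0$ from Lemma 3.2 for $\gamma=\delta^3/2$. Choose $\xi\le\delta/4$ by Lemma 4.2, and then $K'$ by Lemma 4.1.

Each batch multiplies $B+t+\log T$ by at most a constant, and the number of batches is constant. So exploration lasts $T_0\le C(B+\log T)$ rounds. If $B+T_0>\varepsilon T/2$, the trivial bound $R_T\le T$ suffices. Otherwise $T'=T-T_0\ge T/2$, and all budgets at time $T_0$ are at most $\varepsilon T'$.

Failure of the event in Lemma 4.1 contributes $O(1)$ to (2). On that event, $\mu$ itself matches the records. So $\hat\mu$ exists and Lemma 4.2 applies.

For the analysis, relabel the rows of $\hat M$ and multiply row $j$ by $\mu_0^j/\hat\mu_0^j\in[\delta,1/\delta]$. This does not change the actions of Algorithm 1, because the vector $(\hat My)_j\hat D^{-1}e_j$ is invariant under scaling rows. The rescaled input is admissible for horizon $T'$:

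- (P1) holds by Lemma 4.2 and because $\|\hat D^{-1}\|_\infty\le\delta^{-2}$ after rescaling.
- (P2) holds because the entries of $\bar p$, $q^0$ and $q^j$ are at least $\delta/2$. Before rescaling, the estimated drifts of $q^0$ and $q^j$ are $\pm\delta^2/2$ with the required signs.
- (P3) holds because $\hat M\bar p=0$, the budgets lie in $[0,\varepsilon T']$, and $\bar p\cdot\mu^j\ge\delta-\varepsilon\ge\gamma$ for $j\notin J^*$.

The dual solution solves a linear system with matrix $D^\top$, so $\lambda$ and $\Delta$ are bounded in terms of $k,m,\delta$. Exploration thus costs $O(T_0)$. By Lemma 3.2, the rest of (2) is $O(\log T)$. ∎

### D.4 Proof of Theorem 4.2

Take four arms with deterministic (reward, drift) pairs
$$(0,1),\qquad(\tfrac14,1),\qquad(1,-\tfrac12),\qquad(1,-1),$$
and a second instance with the last two arms exchanged. Both are $\frac14$-regular, with $\eta=\frac34$ and $\lambda=\frac12$. The arm with drift $-1$ has $\Delta=\frac14$. The optimal basis stays feasible for $B/T\le\frac12$, so (2) is an equality.

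Let $n=\lfloor B/2\rfloor$, and run the algorithm with the same seed on both instances. No round is blocked until the last two arms have been pulled $n$ times in total, so the actions agree up to that point. If that point is reached, the two costs sum to at least $n/4$. If it is not, both leftovers are at least $n$. So one instance has regret at least $n/8$.

For the logarithmic term, give every arm drift 1. Give the non-null arms Bernoulli rewards with means $(\frac12,\frac14,0)$ in one instance and $(\frac12,\frac34,0)$ in another. Both are $\frac14$-regular, and no round after the first is blocked.

Let $R$ and $R'$ be the two regrets. By the divergence decomposition [10, Lemma 15.1], the laws $P,P'$ of the two histories satisfy $\mathrm{KL}(P,P')\le CR$. The Bretagnolle–Huber inequality [10, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$. Let $E$ be the event that the changed arm is pulled more than $T/2$ times. Then $R+R'\ge\frac T{16}e^{-CR}$, so $\max\{R,R'\}=\Omega(\log T)$.

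The worst of these four instances has regret $\Omega(B+\log T)$. ∎
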